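# Deciding Differential Privacy up to Polylogarithmic Factors for Automata with Hidden Control and a Public Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiP automata model privacy mechanisms that compare a stream of noisy query answers with one stored noisy value. The known characterizations of privacy for these automata need *output distinction*: the outputs must reveal every branch taken. We allow the control flow to be hidden and assume only a *public schedule*: the outputs reveal when inputs are read, which noise distributions are used, and when the stored value is replaced. For this class we prove a dichotomy for approximate differential privacy against adaptive analysts. Either noise of scale polylogarithmic in the number $n$ of steps suffices, or scale $\Omega(\sqrt n)$ is required, which is enough to publish every sample. A graph condition separates the two cases and can be tested in quadratic time. Under output distinction the test takes linear time, and the private case has no dependence on $n$. We also show that arbitrarily high powers of $\log n$ are needed, and that the condition is insufficient when assignments are hidden.

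## I. Introduction

Differential privacy [1], [2] limits what an analyst can learn about one individual from noisy answers to database queries. In general the noise must grow with the number of queries, and $n$ answers call for noise of scale about $\sqrt n$. The Sparse Vector Technique (SVT) [3] is the best known exception. It reads any number of query answers, reports the first one above a threshold, and pays only for that report. Several published variants of SVT turned out not to be private [4]. One would therefore like to know exactly which stream mechanisms avoid the $\sqrt n$ cost, and to recognize them automatically.

There are three kinds of answers so far. Proof synthesis tools [9], [10] certify many mechanisms, but may fail on private ones. Decision procedures based on real arithmetic or numerical integration [7], [8] handle a bounded number of inputs. For unbounded inputs, Chadha, Sistla and Viswanathan [5] introduced DiP automata and characterized their pure differential privacy by a graph condition. With Bhusal, they extended the characterization to several storage variables [6].

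The completeness of these characterizations rests on output distinction, which makes each output sequence come from a single path. This excludes any mechanism that remembers the result of a comparison without announcing it, such as a monitor that raises an alarm after eight consecutive answers on the same side of a threshold. For such a mechanism, the probability of an output is a sum over exponentially many paths. Bounding ratios of such sums is undecidable already for labelled Markov chains [11].

**Contributions.** We give a complete and efficiently testable privacy criterion for DiP automata with hidden control. It rests on two choices. First, we replace output distinction by the weaker requirement of a public schedule. The results of comparisons, and all finite-state computation on them, may stay secret. Second, we consider approximate differential privacy against adaptive analysts, and we allow the noise to grow polylogarithmically with the length of the stream.

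We show that an automaton with a public schedule is private in this sense exactly when it has no reachable *disclosing cycle* and no reachable *leaking fork* (Theorem 1). The first pattern comes from [5]. The second is a comparison whose reversal can change the output without making the automaton leave its strongly connected component. If either pattern occurs, noise of scale $\Omega(\sqrt n)$ is necessary. So no automaton in the class has an intermediate rate such as $n^{1/4}$. The criterion can be tested in quadratic time (Corollary 3).

For the output-distinct automata of [5], the test takes linear time and the guarantee is independent of $n$. This addresses the question, raised in [5], of verifying approximate privacy on unbounded streams.

The proof of sufficiency has two parts. The first is a sparse vector theorem for arbitrary hidden computations with small memory (Theorem 2), which builds on work on the coin problem for branching programs [16], [17]. The second is an isoperimetric inequality. It shows that the output of an automaton without the two patterns can be forecast with polylogarithmically many mistakes, even if exponentially many outputs are possible.

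Neither choice can simply be dropped (Proposition 4). For every $j$, some automaton meeting the criterion needs noise of scale $\Omega(\log^j n)$. Without a public schedule, an automaton can meet the criterion and still need polynomial noise.

**Organization.** Section II fixes notation and Section III defines the model. Section IV presents the results and the decision procedure. Sections V and VI contain related work and conclusions. The remaining proofs are in the Appendices.

## II. Preliminaries

*Conventions.* We write $\log$ for the logarithm to base 2, and assume $n\ge2$. The letter $C$ denotes a positive constant that depends only on the automaton at hand and may change between occurrences. All spaces are standard Borel, and all functions and strategies are measurable.

*Laplace distribution.* As in [5], $\mathsf{Lap}(k,\mu)$ has density $\frac k2e^{-k|z-\mu|}$. We call $k$ its rate and $1/k$ its scale.

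*Differential privacy.* An *analyst* is a randomized strategy. Before each step, having seen all earlier outputs, it names two reals $a^0,a^1$ with $|a^0-a^1|\le1$. These stand for the answers to a query on two adjacent databases. The mechanism always receives $a^0$ in *world 0*, and always receives $a^1$ in *world 1*. The analyst's *view* consists of its own coins and the outputs.

**Definition 1.** A mechanism is *$(\alpha,\delta)$-differentially private for $n$ steps* if, for every analyst and every set $S$ of views of the first $n$ steps,
$$\Pr\nolimits_0[S]\le e^\alpha\Pr\nolimits_1[S]+\delta. \tag{1}$$

The analyst may swap $a^0$ and $a^1$, so the definition is symmetric. Analysts that ignore the outputs give the adjacent input sequences of [5].

**Example 1.** The following mechanisms add fresh Laplace noise to every input. All but the second begin by sampling a noisy threshold.

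- *Run* outputs $\bot$ until eight consecutive noisy inputs fall on the same side of the threshold. It then outputs $\top$ and stops.
- *Trend* compares each noisy input with the previous one. It outputs $\bot$ until it sees six consecutive rises or six consecutive falls, and then outputs $\top$ and stops.
- *Confirm* reads inputs in pairs, and outputs $\bot$ on the first of each pair. If both fall on the same side of the threshold, it outputs that side and continues. Otherwise it stops.
- *Vote* reads inputs in triples, outputs the side on which the majority of each triple falls, and never stops.

## III. DiP Automata

### A. Syntax

We use the model of [5], without output distinction.

**Definition 2.** A *DiP automaton* (DiPA) $\mathcal A$ has a finite set $Q$ of *input states* and *non-input states*, an initial state $q_{\sf init}$, a finite alphabet $\Gamma$, and one real variable $\mathsf x$.

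- Each state has rational parameters $(d,\mu,d',\mu')$ with $d,d'>0$.
- Each state has either one unguarded transition, or two transitions guarded by $\mathsf{insample}<\mathsf x$ and $\mathsf{insample}\ge\mathsf x$. Only input states may have guarded transitions.
- Each transition has a target and a *label* in $\Gamma\cup\{\mathsf{insample},\mathsf{insample}'\}$, and may be marked as an *assignment*.
- The initial state has one transition, which is an assignment.

In [5], a missing transition stops the automaton. We regard stopping as observable. Such a transition gets a new label $\mathsf{halt}$ and leads to a non-input state that loops with that label.

### B. Paths and executions

The automaton runs with a parameter $\epsilon>0$. At an input state it reads a real $a$. At a non-input state it ignores the analyst and takes $a=0$. It then draws, independently,
$$\mathsf{insample}\sim\mathsf{Lap}(d\epsilon,\mu+a),\qquad \mathsf{insample}'\sim\mathsf{Lap}(d'\epsilon,\mu'+a).$$
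It takes the enabled transition and outputs its label, together with the sampled value if the label names one. An assignment finally sets $\mathsf x$ to $\mathsf{insample}$.

The *bit* of a step is 1 if $\mathsf{insample}\ge\mathsf x$, and 0 otherwise. A state $q$ and a word $\omega\in\{0,1\}^*$ determine a path $\mathsf{path}(q,\omega)$, which uses one bit per step and ignores the bit at unguarded states. We write $q\cdot b$ for the successor of $q$ under the bit $b$. A *component* is a strongly connected component of the transition graph.

### C. Public schedules

An automaton is *output-distinct* if the two transitions of every guarded state have different labels.

**Definition 3.** A DiPA has a *public schedule* if any two paths from $q_{\sf init}$ with the same label sequence

1. have their assignments at the same positions, and
2. end in states of the same kind (input or non-input) with the same parameters.

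Every output-distinct automaton has a public schedule, because its labels determine its path. The mechanisms of Example 1, with a common noise rate for all inputs, have public schedules but are not output-distinct.

**Definition 4.** A DiPA is *polylogarithmically private* if there is a $C$ with the following property. For all $n\ge 2$, $\alpha\in(0,1]$ and $\delta\in(0,1)$, it is $(\alpha,\delta)$-differentially private for $n$ steps whenever $\epsilon\le\alpha/\big(C(\log n)^C\ln(e/\delta)\big)$.

**Polylogarithmic Privacy Problem:** Given a DiPA with a public schedule, determine whether it is polylogarithmically private.

## IV. Deciding Differential Privacy

The first obstacle to privacy is the repeated release of a noisy input.

**Definition 5** ([5]). A *disclosing cycle* is a cycle containing a transition from an input state with label $\mathsf{insample}$ or $\mathsf{insample}'$.

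The second is the repeated release of a comparison, possibly after a delay.

**Definition 6.** A state $q$ is a *leaking fork* if there is a word $\omega$ such that $\mathsf{path}(q,0\omega)$ and $\mathsf{path}(q,1\omega)$ both stay in the component of $q$ and have different label sequences.

An analyst can make the comparison at $q$ depend on the secret and then use extreme inputs to force the bits $\omega$. The labels reveal the comparison. Since both paths stay in the component, the analyst can return to $q$ and repeat the experiment.

**Definition 7.** A DiPA is *weakly well-formed* if it has no reachable disclosing cycle and no reachable leaking fork.

A leaking fork lies on a cycle with both kinds of guard, which gives a leaking pair in the sense of [5]. So the well-formed automata of [5] are weakly well-formed.

**Example 2.** *Run* and *Trend* are weakly well-formed, since all transitions inside a component have the same label. The same holds for any finite-state rule that raises one alarm and stops.

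*Vote* has a leaking fork at the start of a triple, with $\omega=01$.

*Confirm* has exponentially many output sequences, yet it is weakly well-formed. Reversing one comparison turns an agreeing pair into a disagreeing one, and the automaton then leaves its component.

Our main result is the following dichotomy. Part 2 is proved in Appendix B and part 1 in Appendix C.

**Theorem 1.** *Let $\mathcal A$ be a DiPA with a public schedule. There is a constant $C$ such that the following hold for all $n\ge2$.*

1. *If $\mathcal A$ is weakly well-formed, $\alpha\in(0,1]$ and $\delta\in(0,1)$, then $\mathcal A$ is $(\alpha,\delta)$-differentially private for $n$ steps whenever*
$$\epsilon\le\frac{\alpha}{C(\log n)^{8|Q|}\ln(e/\delta)}.$$
*If $\mathcal A$ is also output-distinct, the factor $(\log n)^{8|Q|}$ can be omitted.*

2. *If $\mathcal A$ is not weakly well-formed, then it is not $(1,\frac12)$-differentially private for $n$ steps for any $\epsilon$ with $C/\sqrt n\le\epsilon\le1$.*

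*In particular, $\mathcal A$ is polylogarithmically private if and only if it is weakly well-formed.*

*Remark.* Part 2 is tight. By advanced composition [12], all samples can be published when $\epsilon\le\alpha/(C\sqrt{n\ln(e/\delta)})$.

**Example 3.** The automata $\mathcal A_{\sf sort}$, $\mathcal A_{\sf SVT*}$ and $\mathcal A_{\sf mod}$ of [5] illustrate leaking cycles, leaking pairs and privacy violating paths. None satisfies pure differential privacy. All three are output-distinct and weakly well-formed. Hence they are $(\alpha,\delta)$-differentially private on streams of every length once $\epsilon\le\alpha/(C\ln(e/\delta))$.

We now describe the proof of sufficiency. Its first ingredient does not depend on comparisons or on Laplace noise.

**Definition 8.** A *$(w,k)$-program of length $n$* has $w$ states and $k$ registers, with a fixed initial state and fixed initial contents. It reads independent random elements $z_1,\dots,z_n$. At step $t$ it writes $z_t$ into register $i_t$, where $i_1,\dots,i_n$ are fixed in advance. An arbitrary function of $t$, the state and the registers then gives either the next state or an *exit value* $Y$. The program exits by step $n$.

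Two distributions are *$\epsilon$-close* if their probabilities for any event are within a factor $e^\epsilon$. Put
$$L(w,n)=8\,(\lceil\log n\rceil+2)^{w-1}.$$

**Theorem 2.** *Suppose a mechanism runs $c$ successive $(w,k)$-programs of length at most $n$ on fresh samples, and publishes only their exit values. Each program, and the laws of its samples in the two worlds, may depend on the earlier exit values. Suppose the two laws of each sample are $\epsilon$-close. Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $\ell=\ln(e/\delta)$. Then the published sequence satisfies (1) whenever*
$$\epsilon\le\frac{\alpha}{4k\,L(w,n)\,(\ell+\sqrt{c\ell})}.$$

An exit plays the role of an above-threshold answer in SVT. The proof is in Appendix A.

To apply Theorem 2, we cut a run of $\mathcal A$ into epochs. Each epoch starts by publishing the configuration and forecasting all future labels. It ends when the forecast fails or the run leaves its component. Thanks to the public schedule, an epoch is a $(|Q|,2)$-program.

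It remains to bound the number of epochs. Without leaking forks, reversing one bit cannot turn a run that follows the forecast into one that contradicts it inside the component. The runs that leave the component therefore separate these two sets. We prove that a separator between two sets of constant probability has probability at least $1/\mathrm{polylog}(n)$. A run leaves a component fewer than $|Q|$ times, so with high probability there are only polylogarithmically many epochs.

**Corollary 3.** *The Polylogarithmic Privacy Problem is decidable in time $O(|Q|^2)$, and in time $O(|Q|)$ for output-distinct automata, assuming that labels are compared in constant time.*

*Proof.* Delete the unreachable states and compute the components. Call a transition *internal* if it stays in its component. A disclosing cycle exists exactly when some internal transition from an input state outputs a sample.

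Next form a graph on pairs of states. If the $b$-transitions of $p$ and $p'$ are both internal, add an edge from $(p,p')$ to $(p\cdot b,p'\cdot b)$, and mark $(p,p')$ if their labels differ. A guarded state $q$ is a leaking fork exactly when both its transitions are internal and either their labels differ or $(q\cdot0,q\cdot1)$ can reach a marked pair. One backward search decides this for all $q$.

Under output distinction it suffices to look for a state with two internal transitions. ∎

Definition 3 can also be checked by a quadratic search, over the pairs of states reachable with equal label sequences.

The last result shows why the logarithmic factors and the public schedule appear in Theorem 1. It is proved in Appendix D.

**Proposition 4.**

1. *For every integer $j\ge1$, some weakly well-formed DiPA with a public schedule is not $(1,\frac1{10})$-differentially private for $n$ steps when $C/(\log n)^j\le\epsilon\le1$.*
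2. *Some weakly well-formed DiPA, which violates only the first condition of Definition 3, is not $(1,\frac1{10})$-differentially private for $n$ steps when $Cn^{-1/20}\le\epsilon\le1$.*

## V. Related Work

*Decision procedures.* The closest work is that of Chadha, Sistla and Viswanathan [5]. We take from it the model, disclosing cycles, and the idea of deciding privacy only up to a factor. Its extension [6] allows several variables, which we do not. Both concern pure privacy and use output distinction to prove necessity. Barthe et al. [7] and Bhusal et al. [8] treat approximate privacy with given parameters, for programs with finitely many inputs from finite domains. Chistikov et al. [11] prove that boundedness of likelihood ratios is undecidable for labelled Markov chains.

*Privacy proof construction.* Methods based on couplings and randomness alignments [9], [10] apply to richer languages than ours and give concrete constants. They do not characterize the private programs.

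*Sparse vector analyses.* The target-charging technique of Cohen and Lyu [13], which has a precursor in [14], charges a sequence of private computations only for outcomes that hit a target. Up to constants, it gives the case $w=k=1$ of Theorem 2, and it applies to the last two automata of Example 3. Our reduction to idle and active steps in Lemma 5 follows the same idea. *Confirm* is similar in spirit to their boundary wrapper and to BetweenThresholds [15]. In these analyses the outcome of each private computation is published.

*The coin problem.* Brody and Verbin [16] and Steinberger [17] showed that constant-width read-once branching programs cannot detect a coin bias below $1/\mathrm{polylog}(n)$. Cohen, Ganor and Raz [18] extended this to Santha–Vazirani sources. The reduction of width through collisions in Lemma 5 comes from [16], [17]. We adapt it to obtain exponential tails, for arbitrary step distributions and arbitrary exit values. Agrawal [19] records an argument of Tal that proves coin theorems by integrating a derivative, as we do for Theorem 2. The amplifier in Appendix D is the usual AND–OR construction [16], [20].

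*Isoperimetry.* Lemma 7 is in the spirit of the inequalities of Margulis [21] and Talagrand [22], by which a balanced set of small total influence has a large boundary. Our sets can have large total influence, as parity does. We use the total variation of a martingale in its place.

## VI. Conclusion

For DiP automata with a public schedule, the noise needed for approximate privacy against adaptive analysts is either at most polylogarithmic or of order $\sqrt n$. A quadratic-time test tells which.

The exponent $8|Q|$ is not optimized, so the general bound is of asymptotic rather than numerical interest. We leave open how to compute the exact exponent of a given automaton, and in particular how to decide whether it is zero. Characterizations for hidden assignments and for several variables also remain open.

## Appendix A. Auxiliary Definitions and Results

*The exponential norm.* Let $\|X\|_\psi=\inf\{K>0:\mathbb Ee^{|X|/K}\le2\}$. This is a norm, and conditional expectation does not increase it. Suppose $\|X\|_\psi\le K$. Expanding the exponential gives $\mathbb E|X|\le K$ and $\mathbb EX^2\le2K^2$. If also $\mathbb EX=0$, it gives
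$$\mathbb Ee^{\lambda X}\le1+\lambda^2K^2\le e^{\lambda^2K^2}\qquad(|\lambda|\le1/K).\tag{2}$$

To prove $\|\mathbb E[X\mid Y]\|_\psi\le K$, it suffices to prove it under the conditional law given each value of an auxiliary random element $G$. Indeed, averaging then gives $\|\mathbb E[X\mid Y,G]\|_\psi\le K$, and we can take the conditional expectation given $Y$. We use this whenever we condition below.

*Chains.* A *chain of width $w$ and length $n$* has sets $S_0,\dots,S_n$ of *live states*, with $|S_0|=1$, $|S_t|\le w$ and $S_n=\emptyset$. At step $t$, the current state $s\in S_{t-1}$ draws a pair $(o,\sigma)$ from a law that depends only on $t$ and $s$. The *outcome* $o$ is a state of $S_t$ or an exit value. The *score* $\sigma\in[-1,1]$ has mean zero. Let $Y$ be the exit value that ends the run, and $\xi$ the sum of the scores drawn.

**Lemma 5.** $\|\mathbb E[\xi\mid Y]\|_\psi\le L(w,n)$.

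*Proof.* Replace each score by its conditional mean given $t,s,o$. This does not change $\mathbb E[\xi\mid Y]$.

Call a step *idle* if every state moves deterministically to a live state, with score 0. Call it *active* if some state moves to each single live state with probability at most $\frac12$. We first reduce to chains in which every step is idle or active.

In any other step, each state $s$ has a live successor $f(s)$ of probability $1-\kappa_s$, where $\kappa=\max_s\kappa_s\in(0,\frac12)$. Toss an independent coin with heads probability $2\kappa$.

- On tails, perform the idle step $s\mapsto f(s)$.
- On heads, divide the probabilities of the outcomes other than $f(s)$ by $2\kappa$ and keep their scores. Give $f(s)$ the remaining probability, which is at least $\frac12$, and the score that makes the mean zero. This score lies in $[-1,1]$. The step is active, as witnessed by a state with $\kappa_s=\kappa$.

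Averaged over the coin, the outcome has its original law. The conditional mean of the score given the outcome is also unchanged. This holds for $o\ne f(s)$ by construction, and for $o=f(s)$ because the overall mean is zero. So $\mathbb E[\xi\mid Y]$ is unchanged, and we condition on the coins.

Let $K_w$ be the supremum of $\|\mathbb E[\xi\mid Y]\|_\psi$ over chains of width $w$ and length at most $n$. Put $m=\lceil\log n\rceil+2$.

**Base case.** If $w=1$, each active step exits with probability at least $\frac12$. So $|\xi|$ is stochastically dominated by a variable $G$ with $\Pr[G=j]=2^{-j}$ for $j\ge1$. Since $\mathbb Ee^{G/4}<2$, we get $K_1\le4$.

**Inductive step.** Let $w\ge2$. Draw a pair $(o,\sigma)$ in advance, independently for every $t$ and $s$. Call the draws for step $t$ its *table*. A table *shrinks* if fewer than $w$ live states occur among its outcomes.

The table of an active step shrinks with probability at least $\frac12$. To see this, fix the outcomes of all states except the witness. The table can fail to shrink only if these are $w-1$ distinct live states and the witness moves to the single remaining one.

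Number the active steps consecutively, and divide them into $m$ classes by residue modulo $m$. Fix a class. Call one of its steps *bad* if it is not the first in the class and none of the $m-1$ preceding active steps has a shrinking table. Call its other steps *good*.

Different steps of the class are bad independently, each with probability at most $2^{1-m}\le1/(2n)$. So the number $B$ of bad steps satisfies $\mathbb E2^B\le(1+\frac1{2n})^n<2$. Hence the total score at bad steps has norm at most 2.

Now condition on the tables outside the class, which determine the bad steps, and then on the tables of the bad steps. The good tables remain independent, with their original laws. Just before each good step, the run has either exited or lies in a known set of at most $w-1$ states. Merge each good step with the fixed steps that follow it. This gives a chain of width $w-1$ with exit value $Y$, whose score is the total score at good steps. (If the run exits before the first good step, that total is zero.)

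Summing over the classes gives $K_w\le m(K_{w-1}+2)$. As $m\ge2$, we have $K_w+4\le m(K_{w-1}+4)$, and so $K_w\le8m^{w-1}$. ∎

**Lemma 6.** *Consider a $(w,k)$-program of length at most $n$, with exit time $\tau$ and exit value $Y$. Let $L=L(w,n)$.*

1. *If each $\sigma_t(z_t)$ has mean zero and $|\sigma_t|\le\eta$, then $\big\|\mathbb E[\sum_{t\le\tau}\sigma_t(z_t)\mid Y]\big\|_\psi\le k\eta L$.*
2. *If $f(Y)\in[0,1]$ and $M_t=\mathbb E[f(Y)\mid z_1,\dots,z_t]$, then $\sum_t\mathbb E|M_t-M_{t-1}|\le kL$.*

*Proof.* Fix a register $i$, and condition on $G=(z_t:i_t\ne i)$. Just before a write to register $i$, its old content is irrelevant and the contents of the other registers are known. So the steps with $i_t=i$, each merged with the fixed steps that follow it, form a chain of width $w$. Part 1 follows from Lemma 5 by summing over $i$.

For part 2, let $D_t=\mathbb E[f\mid z_{\le t},G]-\mathbb E[f\mid z_{<t},G]$ for the steps with $i_t=i$. Given $G$, this is a function of the current state and $z_t$, and it vanishes after the exit. Give the chain the scores
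$$\sigma_t=\tfrac12\big(\operatorname{sgn}D_t-\mathbb E[\operatorname{sgn}D_t\mid z_{<t},G]\big).$$
Then $\mathbb E[\sigma_tf]=\mathbb E[\sigma_tD_t]=\frac12\mathbb E|D_t|$. By Lemma 5,
$$\tfrac12\sum_{t:\,i_t=i}\mathbb E|D_t|=\mathbb E\big[\xi(f-\tfrac12)\big]\le\tfrac12\,\mathbb E\big|\mathbb E[\xi\mid Y]\big|\le\tfrac L2.$$
By independence, $M_t-M_{t-1}=\mathbb E[D_t\mid z_{\le t}]$. Apply Jensen's inequality and sum over $i$. ∎

### Proof of Theorem 2

For $\theta\in[0,1]$, replace the two laws $P^0,P^1$ of each sample by $P^\theta=(1-\theta)P^0+\theta P^1$. Give the sample the score $d(P^1-P^0)/dP^\theta$. It has mean zero and absolute value at most $e^\epsilon-1\le2\epsilon$.

Let $p(\theta)$ be the probability that $(Y_1,\dots,Y_c)\in S$. This is a polynomial in $\theta$. By the product rule, $p'(\theta)=\mathbb E_\theta[1_S\sum_j\xi_j]$, where $\xi_j$ is the total score of the samples read by program $j$.

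Put $X_j=\mathbb E_\theta[\xi_j\mid Y_1,\dots,Y_j]$ and $X=\sum_jX_j$. Given $Y_1,\dots,Y_j$, the later exit values are independent of $\xi_j$. Hence $p'(\theta)=\mathbb E_\theta[1_SX]$.

Given $Y_1,\dots,Y_{j-1}$, the variable $X_j$ has mean zero, and by Lemma 6 it has norm at most $K=2\epsilon kL(w,n)$. So (2) gives $\mathbb E_\theta e^{\lambda X}\le e^{c\lambda^2K^2}$ for $|\lambda|\le1/K$.

Suppose $p(\theta)\ge\delta/e=e^{-\ell}$. Jensen's inequality, applied conditionally on $S$, gives $e^{\lambda p'/p}\le e^{\ell+c\lambda^2K^2}$. Taking $\lambda=\pm\min(1,\sqrt{\ell/c})/K$, we get
$$|p'|/p\le2K(\ell+\sqrt{c\ell})\le\alpha.$$
Thus $\ln\max(p(\theta),\delta/e)$ is $\alpha$-Lipschitz. As $\alpha\le1$,
$$p(0)\le e^\alpha\max(p(1),\delta/e)\le e^\alpha p(1)+\delta.\qquad∎$$

## Appendix B. Necessity of Weak Well-Formedness

We prove part 2 of Theorem 1. Assume $\epsilon\le1$.

### Forcing bits

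The *noise* of a sample is its difference from its mean. Choose $W$ so that, under any analyst, all noises in $n$ steps have absolute value below $W$ with probability at least $0.999$. Let $\mu_*$ be the largest $|\mu|$ among the states. Let $a_*$ be the largest absolute value of an input named so far, or 0 if there is none.

The analyst *forces* a bit by naming
$$a^0=a^1=\pm(a_*+2W+2\mu_*+2).$$
If all noises are below $W$, the sign determines the bit at any input state, even if the input is then changed by 1.

We analyze the ideal process in which forced bits always take their intended values. In either world it agrees with the real process with probability at least $0.999$.

The analyst first forces a path to the offending pattern. It then performs $N\ge n/C$ trials of bounded length. In trial $i$ it draws a fair sign $s_i\in\{-1,1\}$ and observes a bit $b_i$.

### Trials at a leaking fork

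Let $q$ and $\omega$ be as in Definition 6. At the start of a trial the run is at $q$, and the analyst knows the path so far. So it knows the world-0 mean $m$ of the sample stored in $\mathsf x$.

It names $a^0=m-\mu$ and $a^1=a^0+s_i$, where $\mu$ is the mean parameter of $q$. Let $b_i$ be the resulting bit. The analyst then forces $\omega$, and the labels reveal $b_i$. Finally it forces a path back to $q$. If some transition inside the component is an assignment, it chooses a return path that contains one.

At the start of each trial, the stored sample therefore comes from a forced or non-input step. So $\mathsf x=m+X_i$ in both worlds, where $X_i$ is the noise of that step. The step is chosen before its noise is drawn. Hence there is a constant $R$ with $\Pr[|X_i|>R/\epsilon]\le0.005$.

Let $Z_i$ be the fresh noise at $q$. Then
$$b_i=[Z_i\ge X_i]\ \text{ in world 0},\qquad b_i=[Z_i+s_i\ge X_i]\ \text{ in world 1}.\tag{3}$$

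### Trials at a disclosing cycle

The analyst forces one traversal of the cycle, but adds $s_i$ to $a^1$ at a disclosing transition. Let $b_i$ indicate that the value output there is at least its world-0 mean. Then (3) holds with $X_i=0$, where $Z_i$ is the noise of that value.

### The distinguishing test

Condition on everything before trial $i$. In world 0, $s_ib_i$ has mean zero. In world 1 its mean is $\frac12\Pr[\,|Z_i-X_i|\le1\mid X_i]$. This is nonnegative, and it is at least $\epsilon/C$ if $|X_i|\le R/\epsilon$.

By Markov's inequality, with probability at least $0.99$ at least half of the trials have $|X_i|\le R/\epsilon$. In that case, if $\epsilon\sqrt n$ exceeds a large enough constant, the conditional means in world 1 sum to more than $20\sqrt N$.

In either world, $\sum_is_ib_i$ minus the sum of the conditional means has mean zero and variance at most $N$. By Chebyshev's inequality, its absolute value exceeds $10\sqrt N$ with probability at most $0.01$.

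So in the real process, the event $\sum_is_ib_i>10\sqrt N$ has probability at most $0.02$ in world 0 and at least $0.97$ in world 1. Since $0.97>0.02e+\frac12$, the automaton is not $(1,\frac12)$-differentially private. ∎

## Appendix C. Sufficiency of Weak Well-Formedness

Let $\mathcal A$ be weakly well-formed, with a public schedule. Put $L=L(|Q|,n)$.

Fix the analyst's coins. For each time $t$, also fix the two standard Laplace variables that will be scaled and shifted if step $t$ is a non-input step. These objects have the same law in both worlds and are independent of the noise at input steps. So it suffices to prove (1) for each fixed choice. Non-input steps are now deterministic.

### Epochs

A *configuration* consists of the outputs so far, the current state and the value of $\mathsf x$. We only consider configurations whose labels and state come from a path from $q_{\sf init}$. A *forecast* is a sequence of labels, one for each remaining step.

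Start from a configuration whose state lies in the component $U$, and fix a forecast. A step is a *departure* if it leaves $U$. It is a *surprise* if it stays in $U$ and its label differs from the forecast. The *epoch* ends with the first departure or surprise, or else with step $n$.

While the epoch continues, the labels are known in advance. By the public schedule, so are the kind and parameters of each step, and whether a step that agrees with the forecast assigns. We call these data the *schedule*. If no path in $U$ can follow the forecast beyond some point, we extend the schedule arbitrarily.

There is no reachable disclosing cycle, so real values are output inside $U$ only at non-input steps, and these values are fixed. Hence all outputs before the end of the epoch are known in advance, and so are the analyst's inputs.

It follows that an epoch is a $(|Q|,2)$-program whose exit value is the new configuration. Each pair $(\mathsf{insample},\mathsf{insample}')$ is written into the register that does not hold $\mathsf x$, and the schedule determines which register this is. The laws of the pair in the two worlds are $C\epsilon$-close.

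### An isoperimetric inequality

In Lemmas 7 and 8, probabilities refer to world 0 and steps are numbered from the start of the epoch. Let $F_T$ be the event that none of the first $T$ steps is a departure or a surprise. Let $D_T$ be the event that the epoch ends with a departure within $T$ steps.

**Lemma 7.** $\operatorname{Var}(1_{F_T})\le CL^{5/2}(\log n)\Pr[D_T]^{1/5}$.

*Proof.* Multiply all real values by $\epsilon$, which changes no comparison. At an input step $t$, the value $z_t$ of $\mathsf{insample}$ now has a Laplace density $g_t$ whose rate $d_t$ lies in a fixed finite set. So $g_t\le C$, and $g_t$ changes by a factor of at most $C$ over a unit distance. Also,
$$h_t(z):=\min\big(\Pr[z_t<z],\Pr[z_t\ge z]\big)=g_t(z)/d_t.$$

Call an input step a *store* if it is scheduled to assign, and a *test* otherwise. Add to $U$ two absorbing control states, entered on a departure and on a surprise. Let the samples and $\mathsf x$ follow the schedule even after absorption. Then the bits do not depend on the control state. We write $s\cdot b$ for the successor of a control state at the step under discussion.

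Let $s$ be a control state that some bit string produces after $t$ steps, and let $x\in\mathbb R$. Let $M_t(s,x)$ and $N_t(s,x)$ be the probabilities of $F_T$ and $D_T$ when the process continues from $(s,x)$ after step $t$. Along a run, these form martingales $M_t$ and $N_t$. From any starting point, Lemma 6 bounds the expected total variation of $M$ by $2L$.

If $s$ is a control state before an input step $t$, then
$$|M_t(s\cdot0,x)-M_t(s\cdot1,x)|\le N_t(s\cdot0,x)+N_t(s\cdot1,x).\tag{4}$$
To see this, continue both runs with the same samples, so that they see the same later bits. If one run satisfied $F_T$ and the other ended in a surprise, then $s$ would be a reachable leaking fork. So when exactly one run satisfies $F_T$, the other satisfies $D_T$.

**Step 1: dependence on the stored value.** Fix $t$ and $s$. Let $u>t$ be the next step scheduled to assign, or $u=T+1$ if there is none. Start from $(s,x)$, let $R$ be the control state after step $u-1$, and put $p_r(x)=\Pr[R=r]$. For $\Phi\in\{M,N\}$,
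$$\Phi_t(s,x)=\sum_rp_r(x)\,\Phi_{u-1}(r,x).$$
If $u$ is a store, then
$$\Phi_{u-1}(r,x)=\int_{-\infty}^x\Phi_u(r\cdot0,z)g_u(z)\,dz+\int_x^\infty\Phi_u(r\cdot1,z)g_u(z)\,dz.$$
Otherwise $\Phi_{u-1}(r,x)$ does not depend on $x$. By backward induction, all these functions are continuously differentiable in $x$. For a store,
$$\partial_x\Phi_{u-1}(r,x)=g_u(x)\big(\Phi_u(r\cdot0,x)-\Phi_u(r\cdot1,x)\big).\tag{5}$$
With $\rho=p_R'(x)/p_R(x)$, the product rule gives
$$\partial_x\Phi_t(s,x)=\mathbb E[\rho\,\Phi_{u-1}(R,x)]+\mathbb E[\partial_x\Phi_{u-1}(R,x)].\tag{6}$$

The bits of the tests between $t$ and $u$ are independent. As the score of such a bit, take the logarithmic derivative in $x$ of the probability of its value. These scores have mean zero and are bounded by $C$. The variable $\rho$ is the conditional mean, given $R$, of their sum up to absorption. So Lemma 6 gives $\mathbb E\rho=0$ and $\mathbb E\rho^2\le CL^2$.

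By (5) and (6), all the functions $M_t(s,\cdot)$ and $N_t(s,\cdot)$ are therefore $CL$-Lipschitz.

**Step 2: the variance of one step.** Consider an input step $t$ taken from $(s,x)$. Let $m(z)$ and $\nu(z)$ be the values of $M_t$ and $N_t$ when $z_t=z$. On each side of $x$, both functions are $CL$-Lipschitz, and for a test they are constant. At $x$, the function $m$ has a jump of size $J=|M_t(s\cdot0,x)-M_t(s\cdot1,x)|$.

By (4), one of the one-sided limits of $\nu$ at $x$ is at least $J/2$. So $\nu\ge J/4$ on an interval of length $J/(CL)\le 1$ with endpoint $x$. Hence
$$g_t(x)J\le CL\Pr[\nu(z_t)\ge J/4].\tag{7}$$
Markov's inequality now gives $g_t(x)J^2\le CL\,N_{t-1}(s,x)$. Since $g_t\le C$,
$$g_t(x)J\le C\sqrt{L\,N_{t-1}(s,x)}.\tag{8}$$

Fix $\lambda\in(0,1]$, and put
$$\Delta=m(z_t)-\mathbb Em(z_t),\qquad v=\mathbb E|\Delta|,\qquad\pi=\Pr[\nu(z_t)>\lambda].$$
Let $H(z)=\mathbb E[\Delta\,1_{z_t\ge z}]$. As $\Delta$ has mean zero and $|\Delta|\le1$, we have $|H(z)|\le\min(v,h_t(z))$. By Fubini's theorem, $\mathbb E\Delta^2=\int H\,dm$.

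The jump contributes at most $J\min(v,h_t(x))$ to this integral. If $J\le4\lambda$, this is at most $4\lambda v$. Otherwise it is at most $CL\pi$, by (7). Thus
$$\mathbb E\Delta^2\le4\lambda v+CL\pi+\int|m'(z)|\min(v,h_t(z))\,dz.\tag{9}$$
For a test the integral is zero. For a non-input step, $\Delta=0$.

**Step 3: summing over steps.** Start from $(s,x)$ after step $t$. Suppose that at each of the steps $t+1,\dots,t'$, from every starting point, $\mathbb E\Delta^2\le av+a'+b\pi$ with $a,a',b\ge0$. We claim that
$$\operatorname{Var}(M_{t'})\le2La+na'+(b+1)\,N_t(s,x)/\lambda.\tag{10}$$

Let $\tau$ be the first $j>t$ with $N_j>\lambda$. By Doob's maximal inequality, $\Pr[\tau\le t']\le N_t(s,x)/\lambda$. The expected sum of the values $\pi$ over the steps up to $\min(\tau,t')$ equals $\Pr[\tau\le t']$. The expected sum of the values $v$ is at most $2L$. The increments after $\tau$ contribute $\mathbb E(M_{t'}-M_{\min(\tau,t')})^2\le\Pr[\tau\le t']$. Orthogonality of martingale increments gives (10).

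**Step 4: $M$ is flat where $N$ is small.** Return to the setting of Step 1, and write $N=N_t(s,x)$. There are no stores strictly between $t$ and $u$. So (9) and (10) give
$$\operatorname{Var}\big(M_{u-1}(R,x)\big)\le CL(\lambda+N/\lambda).$$
Taking $\lambda=\sqrt N$, or $\lambda\to0$ if $N=0$, bounds this by $CL\sqrt N$.

Apply Cauchy–Schwarz to the first term of (6), using $\mathbb E\rho=0$. Bound the second term by (5), (8) and Jensen's inequality. This gives
$$|\partial_xM_t(s,x)|\le CL\,(L\sqrt N)^{1/2}+C\sqrt{LN}\le CL^{3/2}N_t(s,x)^{1/4}.\tag{11}$$

**Step 5: stores.** For a store and $z\neq x$, (11) gives
$$|m'(z)|\le CL^{3/2}\nu(z)^{1/4}\le CL^{3/2}\big(\lambda^{1/4}+1_{\nu(z)>\lambda}\big).$$
Splitting the line at distance $(\ln n)/d_t$ from the mean of $z_t$ shows that $\int\min(v,h_t)\le C(v\log n+1/n)$. Also $\int h_t1_{\nu>\lambda}=\pi/d_t$. So by (9), steps of every kind satisfy
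$$\mathbb E\Delta^2\le CL^{3/2}\big(\lambda^{1/4}(v\log n+1/n)+\pi\big).$$
Apply (10) to all $T$ steps. Since $M_T=1_{F_T}$,
$$\operatorname{Var}(1_{F_T})\le CL^{5/2}(\log n)\big(\lambda^{1/4}+\Pr[D_T]/\lambda\big).$$
Take $\lambda=\Pr[D_T]^{4/5}$, or $\lambda\to0$ if this probability is zero. ∎

### Forecasting the output

**Lemma 8.** *From every configuration there is a forecast for which the epoch ends in a surprise with probability at most $1-\gamma$, where $\gamma=1/\big(C(\log n)^{13|Q|}\big)$.*

*Proof.* Choose the labels in order, taking the $T$th label to maximize $\Pr[F_T]$. Break ties by a fixed order, so that the forecast is a measurable function of the configuration.

Let $n'$ be the number of remaining steps. The probability of no surprise is $\Pr[D_{n'}]+\Pr[F_{n'}]$. If this is at least $\frac14$, we are done.

Otherwise, let $T$ be the first index with $\Pr[F_T]\le\frac12$. There are $|\Gamma|+2$ labels, so the greedy choice gives
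$$\Pr[F_T]\ge\frac{\Pr[F_{T-1}]-\Pr[D_{n'}]}{|\Gamma|+2}\ge\frac1{4(|\Gamma|+2)}.$$
Hence $\operatorname{Var}(1_{F_T})\ge1/C$. By Lemma 7 and the bound $L\le C(\log n)^{|Q|-1}$,
$$\Pr[D_{n'}]\ge\Pr[D_T]\ge\frac1{CL^{25/2}(\log n)^5}\ge\gamma.\qquad∎$$

### Proof of part 1 of Theorem 1

Cut the run into epochs, using the forecasts of Lemma 8 in both worlds. Put $r=\lceil\gamma^{-1}\ln(2|Q|/\delta)\rceil$ and $c=|Q|r$.

A run visits at most $|Q|$ components. In world 0, given the history up to entry into a component, the probability that the next $r$ epochs all end in surprises is at most $(1-\gamma)^r\le\delta/(2|Q|)$. Let $E$ be the event that $c$ epochs cover all $n$ steps. Then $\Pr_0[E]\ge1-\delta/2$.

Pad the run with trivial epochs if it finishes early. For any set $S$ of views, the event $S\cap E$ is determined by the first $c$ exit values. Apply Theorem 2 with $w=|Q|$, $k=2$ and $\delta/2$. We obtain
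$$\Pr\nolimits_0[S]\le\Pr\nolimits_0[S\cap E]+\delta/2\le e^\alpha\Pr\nolimits_1[S]+\delta,$$
provided that $C\epsilon L(\ell+\sqrt{c\ell})\le\alpha$, where $\ell=\ln(e/\delta)$. Since $c\le C(\log n)^{13|Q|}\ell$, the left side of this condition is at most $C\epsilon(\log n)^{8|Q|}\ell$. This proves the general bound.

Finally, let $\mathcal A$ be output-distinct. A reachable state with two transitions inside its component would be a leaking fork, with $\omega$ empty. So there is at most one way to stay in the component, and we forecast its labels. Then no surprise occurs, and $c=|Q|$ epochs always suffice. During an epoch the control state is a function of time, so we may take $w=1$. As $L(1,n)=8$, Theorem 2 gives a bound independent of $n$. ∎

## Appendix D. Limits of the Characterization

We prove Proposition 4, using forcing as in Appendix B.

### An amplifier

Fix integers $H\ge6$ and $w\ge2$. The procedure $T_1$ tosses $2H$ coins and passes if all are heads. For $1\le i<w$, the procedure $T_{i+1}$ makes $N_{i+1}$ calls to $T_i$ and passes if all of them fail.

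Let $e^{-h_i}$ be the probability that $T_i$ passes with fair coins. Then $h_1\in[H,2H]$ and
$$h_{i+1}=N_{i+1}\,\varphi(h_i),\qquad\varphi(h)=-\ln(1-e^{-h}).$$
For $h\ge1$ we have $e^{-h}\le\varphi(h)\le1$. So we can choose each $N_{i+1}\le e^{3H}$ such that $h_i\in[H,2H]$ for $i<w$, and $h_w\in[1,2]$. In total, $T_w$ makes at most $(w+1)e^{3Hw}$ tosses and calls.

Let $h_i'$ be the corresponding values for coins with heads probability at least $\frac12+\epsilon/C$. Put $\gamma_i=|\ln(h_i'/h_i)|$, so that $\gamma_1\ge\epsilon/C$. The inequality $-\ln(1-p)\le p/(1-p)$ gives $(\ln\varphi)'\le-1$. Hence
$$\gamma_{i+1}\ge|h_i-h_i'|\ge H(1-e^{-\gamma_i})\ge\tfrac H2\min(\gamma_i,1).$$
It follows that $\gamma_w\ge3$ whenever
$$\epsilon\ge C\,(2/H)^{w-1},\tag{12}$$
where $C$ does not depend on $H$ or $w$.

In that case $T_w$ passes with probability in $[e^{-2},e^{-1}]$ on fair coins. On biased coins it passes with probability at most $e^{-20}$ or at least $0.9$. Either way, publishing the result violates $(1,\frac1{10})$-differential privacy, even after an error of $0.001$ in each probability.

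The result of $T_w$ can be computed with one variable $\mathsf{lev}\in\{0,\dots,w\}$, initially 0. A value $i>0$ means that the current call of $T_i$ has failed and the rest of it is being skipped. We use a fixed sequence of instructions of two kinds.

- $\mathsf{toss}$: if $\mathsf{lev}=0$ and the coin is tails, set $\mathsf{lev}=1$.
- $\mathsf{end}_i$, issued after each call of $T_i$ with $i<w$: if $\mathsf{lev}=0$, set $\mathsf{lev}=i+1$; if instead $\mathsf{lev}=i$, set $\mathsf{lev}=0$.

By induction on $i$, we have $\mathsf{lev}\in\{0,i,\dots,w\}$ whenever $\mathsf{end}_i$ is issued. At the end, $T_w$ has passed exactly when $\mathsf{lev}=0$.

In both automata below, all states have parameters $(1,0,1,0)$. All transitions inside a component have the same label in $\Gamma$, so both automata are weakly well-formed.

### Proof of part 1

Let $w=j+1$. The automaton keeps $\mathsf{lev}$ in its control state and works in rounds of fixed length. A round begins with a non-input assignment. The bits of the next $w$ input steps encode an instruction, and the bit of one more input step is the coin. A further instruction, $\mathsf{report}$, outputs whether $\mathsf{lev}=0$ at the end of its round and halts. Unused codes do nothing, and all earlier labels are $\bot$. The schedule is public.

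The analyst forces the instructions, and names $(0,1)$ at each coin. The threshold is fresh in each round, so the coins are independent. They are fair in world 0, and have heads probability at least $\frac12+\epsilon/C$ in world 1.

Take $H=\lfloor(\ln n)/(4w)\rfloor$. For large $n$ the experiment fits into $n$ steps, and (12) follows from $\epsilon\ge C/(\log n)^j$. For the remaining $n$, enlarging $C$ makes the stated range of $\epsilon$ empty. ∎

### Proof of part 2

Take five input states $q_0,\dots,q_4$, with $q_0$ initial.

- State $q_0$ assigns and moves to $q_1$.
- State $q_1$ moves to $q_2$ on bit 1, and to $q_3$ on bit 0.
- States $q_2$ and $q_3$ both move to $q_4$, and only $q_2$ assigns.
- State $q_4$ returns to $q_1$ on bit 1. On bit 0 it outputs $\top$ and halts.

All other labels before halting are $\bot$. Definition 3 fails only because the assignment at $q_2$ is hidden.

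Let $B=10(W+1)$, with $W$ as in Appendix B. We represent $\mathsf{lev}$ by keeping $\mathsf x$ within $W$ of $B\cdot\mathsf{lev}$, starting with the input 0 at $q_0$. Write $[a,a']$ for a round from $q_1$ with inputs $aB$ and $a'B$, followed by a forced 1. Up to noise, this round executes "if $a\ge\mathsf{lev}$, set $\mathsf{lev}=a'$".

Implement $\mathsf{end}_i$ by $[\frac12,i+1]$ followed by $[i+\frac12,0]$.

Implement $\mathsf{toss}$ by $[\frac12,0]$ followed by $[0,1]$, where in world 1 the first input of the second round is $-1$ instead of 0. When $\mathsf{lev}=0$, the first round refreshes the noise in $\mathsf x$, and the second tosses an independent coin with the required bias. When $\mathsf{lev}>0$, neither round assigns.

Finish with the three inputs $-B$, $0$ and $B/2$. They produce $\top$ exactly when $\mathsf{lev}>0$.

Take $H=6$ and $w=\lfloor(\ln n)/20\rfloor$. The experiment uses $O(we^{18w})$ steps, which is at most $n$ for large $n$. Since $\ln3>1$, condition (12) follows from $\epsilon\ge Cn^{-1/20}$. Small $n$ are handled as in part 1. ∎
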